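\documentclass[journal]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\newtheorem{lem}{Lemma}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{assum}{Assumption}[section]
\newcommand{\C}{\mathcal{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Q}{\mathcal{Q}}

\title{An Exact Reduction for Multi-Agent Path Finding with Nested Passable Zones on Strongly Connected Digraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the constrained problems $\C$-MP and $\C$-MAPF, agents move on a digraph while given vertex subsets, called zones, may each hold a bounded number of them. The known reduction to standard Multi-Agent Path Finding (MAPF) can lose solutions. We give one that loses none. It applies when the digraph is strongly connected, the zones are nested and passable (a connectivity condition met by rooms and by one-way aisles), and there is room for one more agent. The number, size and nesting depth of the zones are arbitrary. Under these assumptions both problems are decidable in polynomial time, and a $\C$-MAPF plan is found in polynomial time whenever one exists. Dropping any one assumption makes one of the two problems NP-hard or PSPACE-complete. For nested strongly connected zones in an arbitrary digraph, we prove that $\C$-MP is in P and $\C$-MAPF is NP-complete, as they are without constraints.
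\end{abstract}

\section{Introduction}
We study when capacity constraints can be removed from Multi-Agent Path Finding (MAPF) at no loss. In MAPF, labeled agents move one at a time along the arcs of a graph, and each must reach its own target. In Motion Planning (MP), only one agent has a target. Both problems are decidable in polynomial time on undirected graphs and on strongly connected digraphs \cite{kms,diSC,nebel2,WuGru}.

Fleets of automated guided vehicles must also obey traffic rules. An intersection may admit one vehicle, an aisle three, and the hall that contains them ten. Ardizzoni, Consolini, Locatelli and Saccani \cite{source} modeled such rules by pairs $(S,k_S)$, meaning that the \emph{zone} $S$ never holds more than $k_S$ agents. They called the resulting problems $\C$-MP and $\C$-MAPF and proved them NP-hard. They also introduced a reduced graph $G_W$ on a vertex subset $W$, such that unconstrained plans on $G_W$ lift to constrained plans on $G$. Their reduction can turn a feasible instance into an infeasible one, and choosing a largest $W$ is itself NP-hard. They asked for a polynomial reduction that succeeds on more instances.

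Figure~\ref{fig} shows the loss. Four agents stand on $2,4,5,6$, and those on $2$ and $5$ must trade places. This is feasible, but it cannot be done in any reduced graph $G_W$. It can be done in the graph $G^*$ on the right, where it is a rotation of a triangle. In fact, $G^*$ gives the correct answer to every instance with at most four agents.

\begin{figure}[h!]
\centering
\begin{tikzpicture}[scale=0.95,every node/.style={circle,draw,inner sep=2pt}]
\draw[dashed,rounded corners] (-0.4,-0.4) rectangle (3.4,0.4);
\node (1) at (0,0) {1}; \node (2) at (1,0) {2};
\node (3) at (2,0) {3}; \node (4) at (3,0) {4};
\node (5) at (1,1.1) {5}; \node (6) at (2,1.1) {6};
\draw (1)--(2)--(3)--(4); \draw (2)--(5); \draw (3)--(6);
\node (b2) at (4.8,0) {2}; \node (b3) at (5.8,0.55) {3};
\node (b4) at (6.8,0) {4}; \node (b5) at (4.8,1.1) {5};
\node (b6) at (6.8,1.1) {6};
\draw (b2)--(b3)--(b5)--(b2); \draw (b3)--(b4)--(b6)--(b3);
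\end{tikzpicture}
\caption{An undirected graph with one zone (dashed) of capacity $3$, and its exact reduced graph $G^*$.}
\label{fig}
\end{figure}

We construct such a graph for a large class of traffic rules. Zones are \emph{nested} if any two are disjoint or one contains the other. A zone is \emph{passable} if, without leaving it, one can go from each entrance to each vertex and from each vertex to each exit. Strongly connected areas are passable, and so are one-way aisles entered at one end and left at the other.

\medskip\noindent
{\bf Statement of contribution}

\medskip\noindent
1) Let $G$ be strongly connected, with nested passable zones, and let $\kappa$ be the largest number of agents that the constraints allow. We compute in polynomial time an undirected graph $G^*$ with $\kappa$ vertices such that, for every fleet of fewer than $\kappa$ agents, $\C$-MAPF on $G$ is \emph{equivalent} to MAPF on $G^*$ (Theorem~\ref{main}).

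\medskip\noindent
2) In the same setting, plans on $G^*$ lift with polynomial overhead, however deep the nesting. This gives a complete polynomial-time planner (Theorem~\ref{algo}). If the zones are strongly connected, the planner also handles $\kappa$ agents.

\medskip\noindent
3) For nested strongly connected zones in an arbitrary digraph, $\C$-MP is in P and $\C$-MAPF is NP-complete (Theorem~\ref{general}).

\medskip\noindent
4) Unless $\mathrm{P}=\mathrm{NP}$, none of the four assumptions in 1) can be dropped while keeping both problems polynomial (Section~\ref{sec:hard}). In particular, our algorithms do not cover overlapping safety-distance constraints.

\medskip
The main idea is that a zone with $k_S<|S|$ always contains an empty vertex. We delete one vertex of a smallest such zone, and join two remaining vertices if moving the vacancy around the zone can make their contents adjacent. Repeating this step removes every constraint. Undoing the steps one by one could multiply the plan length at each of them. We avoid this by using the fact that a single arc concerns only two agents.

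\medskip\noindent
{\bf Comparison with existing literature.}
The closest work is \cite{source}, from which we take the model, the aim of reducing to MAPF, and the graphs $G_W$. Ryan \cite{ryan} searches over occupancies of subgraphs of special shapes, for unconstrained MAPF. Surynek et al.\ \cite{cap} allow several agents on one vertex and use satisfiability solvers. Neither gives a polynomial algorithm for zone constraints. Overlapping constraints are known to cause PSPACE-completeness in token sliding \cite{hd} and in MAPF for large agents \cite{large}. We know of no earlier complete polynomial algorithm for $\C$-MAPF, even with disjoint connected zones in an undirected graph.

Several of our tools have precedents. The permutations produced by a moving vacancy were studied by Wilson \cite{wilson}. Removing vacancies one at a time is analogous to the fibrations of Fadell and Neuwirth \cite{fn}. Undoing a move by rotating a cycle is used for unconstrained digraphs in \cite{diSC,nebel2}. Shortening a product of permutations by following a bounded number of points is standard, see \cite{df,kms}.

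\medskip\noindent
{\bf Notation.}
Throughout, $G=(V,E)$ is a digraph without loops, $n=|V|$, and $G[S]$ is the subgraph induced by $S$. A digraph is \emph{undirected} if the reverse of each arc is an arc. A \emph{walk} follows arcs and may repeat vertices; a \emph{path} does not repeat them. We write $U+x$ and $U-x$ for adding and removing an element, and $(x\,y)$ for a transposition. Maps are composed from right to left.

\section{Problem Definition}
As usual, agents are also called \emph{pebbles}. A \emph{configuration} of the pebble set $P$ is an injective map $\A:P\to V$. A \emph{move} takes one pebble along an arc to an empty vertex, and a \emph{plan} is a sequence of moves.

\subsection{MAPF and MP with zones}
The input lists a family $\Q$ of pairs $(S,k_S)$, with $\emptyset\ne S\subseteq V$ and integer $k_S\ge1$. (Vertices that may never be occupied are deleted beforehand.) We also regard $V$ and the singletons as zones, with $k_S=|S|$ unless they are listed. The family of \emph{admissible} sets is
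\[
\C=\{U\subseteq V:\ |U\cap S|\le k_S\text{ for every zone }S\},
\]
and $\kappa$ is the largest size of an admissible set. A configuration $\A$ is admissible if $\A(P)\in\C$. A plan is \emph{legal} if all its configurations are admissible. A zone $S$ is \emph{binding} if $k_S<|S|$, and \emph{full} at a set $U$ if $|U\cap S|\ge k_S$.

\begin{defn}[$\C$-MAPF and $\C$-MP]
Let $\A,\B$ be admissible. The $\C$-MAPF instance $\langle G,\A,\B,\C\rangle$ is feasible if a legal plan takes each pebble $p$ from $\A(p)$ to $\B(p)$. A $\C$-MP instance specifies $\A$, a pebble $p$ and a vertex $t$. It is feasible if a legal plan from $\A$ takes $p$ to $t$.
\end{defn}

Without binding zones these are MAPF, written $\langle G,\A,\B\rangle$, and MP. We use three results on them.
\begin{itemize}
\item MAPF on a connected undirected graph is decidable in polynomial time. For a feasible instance, a plan with $O(n^3)$ moves can be found in polynomial time \cite{kms}.
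\item MP is decidable in polynomial time on all digraphs \cite{WuGru}.
\item MAPF on digraphs is NP-hard \cite{nebel1}.
\end{itemize}

\subsection{Nested and passable zones}
\begin{defn}
The zones are \textbf{nested} if any two are disjoint or comparable by inclusion. An \textbf{entrance} of $S$ is a vertex of $S$ with an arc from $V\setminus S$. An \textbf{exit} is a vertex of $S$ with an arc to $V\setminus S$. The zone $S$ is \textbf{passable} if, in $G[S]$, every entrance reaches every vertex and every vertex reaches every exit.
\end{defn}

A nested family has fewer than $2n$ zones. Each zone with at least two vertices is partitioned by its maximal proper subzones, called its \emph{children}. Moreover, $\C$ is then a matroid, known as a laminar matroid \cite{laminar}, so every maximal admissible set has size $\kappa$.

We consider two settings.

\begin{assum}\label{asA}
$G$ is strongly connected, and the zones are nested and passable.
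\end{assum}

\begin{assum}\label{asB}
The zones are nested, and every listed zone induces a strongly connected subgraph. The digraph $G$ is arbitrary.
\end{assum}

All zones are passable in the second setting too, since $V$ has no entrances or exits.

\section{Complexity when an assumption is dropped}\label{sec:hard}
Our main result requires Assumption~\ref{asA} and $|P|<\kappa$. Without strong connectivity, MAPF is already NP-hard. We now treat the other three conditions.

\begin{prop}\label{pspace}
$\C$-MP is PSPACE-complete in each of the following cases, even if $|P|<\kappa$ and all listed zones have capacity $1$ and at most three vertices:
\begin{enumerate}
\item[a)] $G$ is connected and undirected, and the zones are connected but may overlap;
\item[b)] $G$ is an undirected tree, and the listed zones are disjoint but may be disconnected;
\item[c)] $G$ is strongly connected, and the listed zones are disjoint and weakly connected.
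\end{enumerate}
\end{prop}

\begin{proof}
Membership follows by guessing moves and applying Savitch's theorem. For hardness, we use $1\times1$ Rush Hour with fixed blocks. Here each car fills one cell of a board and moves only horizontally or only vertically. Deciding whether a given car can reach the left edge is PSPACE-complete \cite{rush}. Trivial cases aside, there are at least two cars and an empty cell, the given car is horizontal, and the leftmost cell of its row is not a fixed block.

For each cell $x$ that is not a fixed block, create vertices $h_x,v_x$. Join $h_x$ and $h_y$ in both directions for horizontal neighbors $x,y$, and likewise $v_x$ and $v_y$ for vertical neighbors. This gives a disjoint union $R$ of paths. Represent a car in cell $x$ by a pebble on $h_x$ or $v_x$, according to its direction. With zones $\{h_x,v_x\}$ of capacity $1$, the puzzle is a $\C$-MP instance on $R$. We extend it in three ways, none of which permits a new move.

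a) Add a vertex $c$ adjacent to all others, and put $c$ in every listed zone. A pebble entering $c$ would overload the zone of another pebble.

b) Add a path $c',d,c,d'$, with zones $\{c,c'\}$ and $\{d,d'\}$ and with pebbles on $c'$ and $d'$. Join $c$ to one vertex of each path of $R$. The two new pebbles block each other forever, so $c$ is never entered.

c) Use the same two new zones and pebbles on a directed cycle $c\to c'\to d\to d'\to c$. Add a vertex $z_x$ to the zone of each cell $x$, with arcs $(c,z_x)$, $(z_x,h_x)$, $(z_x,v_x)$, $(h_x,c)$ and $(v_x,c)$. Again the new pebbles are stuck and $c$ is never entered.

In all cases, the empty cell gives $|P|<\kappa$.
\end{proof}

\begin{prop}
Under Assumption~\ref{asA}, $\C$-MAPF with $|P|=\kappa$ is NP-hard.
\end{prop}

\begin{proof}
Take a MAPF instance with $k\ge1$ pebbles on a digraph with vertex set $X$. Add vertices $a,b,z$, arcs $(b,z)$ and $(z,a)$, and arcs $(a,x)$ and $(x,b)$ for all $x\in X$. Give the passable zone $X\cup\{a,b\}$ capacity $k$, and add a pebble with source and target $z$. The digraph is strongly connected and $|P|=k+1=\kappa$. The new pebble cannot move, so $a$ is never entered and $b$ is never left. Hence the two instances have the same solutions.
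\end{proof}

\section{Exact reduction of $\C$-MAPF into MAPF}
We first show that the directions of arcs can be ignored. We then eliminate the constraints, and finally bound the length of the lifted plans.

\subsection{Every admissible set is independent}
In this subsection and the next, the zones are nested and passable.

\begin{defn}
Let $U\subseteq V$, not necessarily admissible. A \textbf{leg} for $U$ is a walk between distinct vertices $w,w'\in U$ such that every zone that it meets and that is full at $U$ contains $w$ or $w'$. A \textbf{relay} from $x$ to $y$ consists of distinct vertices $x=y_0,\ldots,y_t=y$ of $U$ and a leg from each $y_{i-1}$ to $y_i$. Its length is the total number of steps in its legs.
\end{defn}

For admissible $U$, the reduced graph $G_U$ of \cite{source} has an arc $(w,w')$ exactly when there is a leg from $w$ to $w'$. There, $U$ is called \emph{independent} if $G_U$ is strongly connected.

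Suppose that the pebbles occupy $U-y_t$. The \emph{shift} along a relay takes the pebble on $y_{i-1}$ along its leg to $y_i$, for $i=t,\ldots,1$ in this order. Afterwards the pebbles occupy $U-y_0$.

\begin{lem}\label{shift}
Suppose that the relay lies in a zone $F$, that $U-y_t$ is admissible, and that $|U\cap S|\le k_S$ for all zones $S\subsetneq F$. Then the shift is legal.
\end{lem}

\begin{proof}
Only zones $S\subsetneq F$ can change their occupancy. During the $i$-th leg, the stationary pebbles occupy $U\setminus\{y_{i-1},y_i\}$. If the leg meets $S$, then $S$ contains one of these two vertices or is not full at $U$. Either way, it holds at most $k_S-1$ stationary pebbles. For singletons, this also excludes collisions.
\end{proof}

\begin{prop}\label{relay}
Let $x,y\in U$ be distinct, and let $F$ be a zone containing $x$.
\begin{enumerate}
\item[i)] If $x$ reaches $y$ in $G[F]$, there is a relay from $x$ to $y$ inside $F$.
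\item[ii)] If $G$ is strongly connected, $y\notin F$, and $u\in F$ is not reachable from $x$ in $G[F]$, there is a relay from $x$ to $y$ that avoids $u$.
\end{enumerate}
In both cases, such a relay of length less than $2n$ can be found in polynomial time.
\end{prop}

\begin{proof}
Here ``full'' means full at $U$. A \emph{visit} of a walk to $S$ is a maximal subwalk lying in $S$. A walk in a zone $K$ is \emph{$K$-good} if each of its visits to a full zone $S\subseteq K$ contains a vertex of $U$.

\emph{Claim.} Let $a$ reach $b$ in $G[K]$, where $a$ is in $U$ or is an entrance of $K$, and $b$ is in $U$ or is an exit of $K$. Then there is a $K$-good walk from $a$ to $b$.

We use induction on $|K|$, the case $|K|=1$ being clear. First suppose that $K$ is not full, or that $a$ or $b$ is in $U$. Take any walk from $a$ to $b$ in $K$. Each visit to a child $K'$ starts in $U$ or at an entrance of $K'$, and ends in $U$ or at an exit of $K'$. Replacing each such visit by a $K'$-good walk with the same ends gives a $K$-good walk. In the remaining case, $a$ is an entrance, $b$ is an exit, and there is some $z\in U\cap K$. By passability, the first case applies to $(a,z)$ and to $(z,b)$. Concatenating the two walks proves the claim.

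In case i), the claim gives an $F$-good walk from $x$ to $y$. It is $V$-good because $x\in U$.

In case ii), take a $V$-good walk from $x$ to $y$. Its last vertex $b$ in $F$ is an exit, so $x$ reaches $b$ in $G[F]$. Replace the part up to $b$ by an $F$-good walk. The result avoids $u$. It is $V$-good, since a visit to a zone not contained in $F$ either contains $x$ or is a visit of the old walk.

In either case, take a shortest $V$-good walk from $x$ to $y$ that uses only vertices of the walk just found. Consider cutting out the part between two occurrences of a vertex $z$. The only new visits are those through the glued occurrence of $z$. So the cut preserves goodness if $z\in U$ or if $z$ lies in no full zone, and such vertices occur at most once.

Otherwise, let $S$ be the smallest full zone containing $z$, and suppose that $z$ occurs three times. The visit to $S$ at the middle occurrence contains a vertex of $U$. If that vertex comes before the middle occurrence, cut between the last two occurrences. If not, cut between the first two. The new visits to $S$ and to all larger zones keep that vertex, contradicting minimality.

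Thus the walk has fewer than $2n$ steps. Split it at the vertices of $U$. If a piece meets a full zone, the corresponding visit contains a vertex of $U$, and therefore an end of the piece. So the pieces are legs.

Finally, a shortest relay within a prescribed vertex set can be computed. Find a shortest leg for each pair by breadth-first search, and then a shortest path in the resulting weighted digraph on $U$.
\end{proof}

Taking $F=V$ gives the following contrast with the general case, where finding a largest independent set is strongly NP-hard \cite{source}.

\begin{cor}
Under Assumption~\ref{asA}, every admissible set is independent. Hence greedy extension of an admissible set gives a largest independent set containing it.
\end{cor}

We also need short plans between occupied sets, regardless of labels.

\begin{lem}\label{route}
Let $F$ be a zone such that all zones contained in $F$, including $F$, are strongly connected. Let $U,U'$ be admissible sets of equal size that agree outside $F$. One can find in polynomial time a legal plan inside $F$, with at most $2n|F|$ moves, that changes the occupied set from $U$ to $U'$.
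\end{lem}

\begin{proof}
Admissible sets of a fixed size are the bases of a matroid. So $U$ can be turned into $U'$ through admissible sets by $|U\setminus U'|\le|F|$ exchanges $X\to X-x+y$, with $x,y\in F$. For one exchange, let $K\subseteq F$ be the smallest zone containing $x$ and $y$. A zone $S\subsetneq K$ contains at most one of them, so $X+y$ respects its capacity. Shift along a relay for $X+y$ from $x$ to $y$ inside $K$.
\end{proof}

\subsection{Reversing a move}
\begin{prop}\label{undo}
Let a legal move along $(u,v)$ lead from $\A$ to $\B$. A legal plan from $\B$ to $\A$ can be found in polynomial time:
\begin{enumerate}
\item[i)] with $O(n^2)$ moves, if $v$ reaches $u$ inside the smallest zone containing both;
\item[ii)] with $O(n^3)$ moves, if $G$ is strongly connected and $|P|<\kappa$.
\end{enumerate}
\end{prop}

\begin{proof}
\emph{Rotation.} Suppose that one pebble travels legally from $w$ to $w'\ne w$ along a walk $\omega$ of at most $2n$ steps. Let $U$ be the union of the occupied sets before and after. Suppose also that $w'$ reaches $w$ inside a zone $F$, and that $|U\cap S|\le k_S$ for all zones $S\subsetneq F$. We show that the travel can be undone with $O(n^2)$ moves.

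Take a relay $w'=y_0,\ldots,y_t=w$ for $U$ inside $F$. A \emph{round} consists of the shift along it, followed by a travel along $\omega$. A round is legal, restores the occupied set, and permutes the pebbles on $y_0,\ldots,y_{t-1}$ cyclically. So $t$ rounds restore all labels. Omitting the last travel along $\omega$ gives the required plan.

\emph{First case.} Let $F$ be the smallest zone that contains $u,v$ and is full at $\B(P)$, or $F=V$ if there is none. The set $\B(P)+u$ respects each zone $S\subsetneq F$. Indeed, if $S$ contains both $u$ and $v$, it is not full. Otherwise its count is the one in $\A$ or in $\B$. Hence rotation applies if $v$ reaches $u$ in $G[F]$. This proves i).

\emph{Second case.} Under ii), it remains to consider the case where $v$ does not reach $u$ in $G[F]$. Then $F\ne V$, so $F$ is full. Since $|P|<\kappa$, there is an empty vertex $g$ such that $U_v=\B(P)+g$ is admissible, and necessarily $g\notin F$. A zone containing both $u$ and $g$ contains $F$, and hence $v$. It follows that $U_u=\A(P)+g$ is admissible too.

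By Proposition~\ref{relay}, there is a relay $v=y_0,\ldots,y_t=g$ for $U_u\cup U_v$ that avoids $u$. It is also a relay for $U_v$. Prefix its first leg with the arc $(u,v)$. We claim that this gives a relay $u,y_1,\ldots,y_t$ for $U_u$. Only the first leg needs checking. Suppose that it meets a zone $S$ that is full at $U_u$ and contains neither $u$ nor $y_1$. Then $v\in S$, so $|U_v\cap S|=|U_u\cap S|+1>k_S$, a contradiction.

The shift from $\B$ along the first relay and the shift from $\A$ along the second end in the same labeled configuration. Perform the first shift, and then undo the legs of the second in reverse order. Since $U_u$ is admissible, rotation with the zone $V$ applies to each of these at most $n$ legs.
\end{proof}

Call $(G,\Q)$ \emph{two-way} if the zones are nested and every binding zone induces a connected undirected subgraph.

\begin{cor}\label{sym}
Suppose that Assumption~\ref{asA} holds with $|P|<\kappa$, or that Assumption~\ref{asB} holds. Add the reverse of every arc that lies in a strongly connected component of $G$. This does not change reachability between admissible configurations, and the result is two-way.
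\end{cor}

\begin{proof}
Apply Proposition~\ref{undo}, part ii) in the first setting and part i) in the second. In the first setting, each zone other than $V$ has an entrance that reaches all its vertices, so it becomes connected.
\end{proof}

\subsection{Eliminating one vertex}
Let $(G,\Q)$ be two-way, and let $W$ be a maximal admissible set. Choose an inclusion-minimal binding zone $S$ and a vertex $r\in S\setminus W$. Such a vertex exists because $|W\cap S|\le k_S<|S|$. Every binding zone contains $S$ or is disjoint from it. Therefore permutations of the vertices of $S$ preserve admissibility.

A walk $r=x_0,\ldots,x_\ell$ in $G[S]$ defines the \emph{slide}
\[
\sigma=(x_{\ell-1}\,x_\ell)\cdots(x_1\,x_2)(x_0\,x_1),
\]
a permutation of $V$ with $\sigma r=x_\ell$. If $\A$ is admissible and leaves $r$ empty, then $\A$ and $\sigma\A$ are reachable from each other. To see this, move the vacancy along the walk, doing nothing when the next vertex is empty too.

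Let $\Sigma$ be the set of slides, and let $\Gamma$ be the group of slides of closed walks. Concatenating and reversing walks shows that $\Sigma\Gamma=\Sigma$, and that $\tau^{-1}\sigma\in\Gamma$ for all slides $\sigma,\tau$ with $\sigma r=\tau r$.

\begin{defn}\label{elim}
The \textbf{elimination} of $r$ gives the digraph $G'=(V',E')$, where $V'=V-r$ and
\[
E'=\{(a,b)\in V'\times V':(\sigma a,\sigma b)\in E\text{ for some }\sigma\in\Sigma\}.
\]
Its listed zones are the sets $T\cap V'$ for the binding zones $T$, with the same capacities.
\end{defn}

A subset of $V'$ is admissible in the new instance if and only if it was admissible before. In particular, $W$ remains maximal and $\kappa$ is unchanged. The group $\Gamma$ acts on $G'$ by automorphisms that preserve admissibility.

\begin{lem}\label{build}
The new instance is two-way. If $G$ is connected and undirected, so is $G'$. The set $E'$ can be computed in time $O(n^4)$. For each arc, a witnessing slide of at most $n^3$ steps can be found in polynomial time.
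\end{lem}

\begin{proof}
Let $T$ be a binding zone or $V$, with $G[T]$ connected and undirected. Slides preserve $T$, so $G'[T\cap V']$ is undirected. If $T\cap S=\emptyset$, it equals $G[T]$. Otherwise, let $r'$ be a neighbor of $r$ in $S$, which exists as $|S|\ge2$. The identity and the slide $(r\,r')$ show that $G'[T-r]$ contains the graph obtained from $G[T]$ by contracting $rr'$. Hence it is connected.

Next, form a graph on the triples $(x,u,v)$ of distinct vertices with $x\in S$. For each edge $xy$ of $G[S]$, join $(x,u,v)$ to its image under $(x\,y)$. Then $(a,b)\in E'$ if and only if $(r,a,b)$ is connected to a triple $(x,u,v)$ with $(u,v)\in E$. This graph has at most $n^3$ vertices and $n^4$ edges, and one breadth-first search from all such triples suffices.
\end{proof}

An admissible configuration $\A$ leaves some $x\in S$ empty. For a slide $\sigma$ with $\sigma r=x$, we call $\sigma^{-1}\A$ a \emph{projection} of $\A$. It is an admissible configuration on $V'$.

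\begin{prop}\label{step}
Let $\A',\B'$ be any projections of $\A,\B$. Then $\B$ is reachable from $\A$ in $G$ if and only if $\gamma\B'$ is reachable from $\A'$ in $G'$ for some $\gamma\in\Gamma$.
\end{prop}

\begin{proof}
$(\Leftarrow)$ Consider a legal move in $G'$ from $\D_1$ to $\D_2$, along an arc witnessed by $\sigma$. In $G$, slide from $\D_1$ to $\sigma\D_1$, make one move to $\sigma\D_2$, and slide back to $\D_2$. Slides also connect $\A$ with $\A'$, and $\B'$ with both $\gamma\B'$ and $\B$.

$(\Rightarrow)$ If $\D$ is admissible and leaves $x\in S$ empty, put
\[
[\D,x]=\{\sigma^{-1}\D:\ \sigma\in\Sigma,\ \sigma r=x\}.
\]
This is a $\Gamma$-orbit. For two orbits, write $O_1\leadsto O_2$ if some member of $O_1$ reaches some member of $O_2$ in $G'$. Since $\Gamma$ acts by automorphisms, every member of $O_1$ then does so. Hence $\leadsto$ is transitive. We prove three facts.

a) \emph{If $xy$ is an edge of $G[S]$, then $[\D,x]=[(x\,y)\D,y]$.} Replace $\sigma$ by $(x\,y)\sigma$.

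b) \emph{If a legal move leads from $\D_1$ to $\D_2$, and $x\in S$ is empty in both, then $[\D_1,x]\leadsto[\D_2,x]$.} Take $\sigma$ with $\sigma r=x$. A move along $(u,v)$ becomes a move along $(\sigma^{-1}u,\sigma^{-1}v)\in E'$.

c) \emph{If $x,y\in S$ are both empty in $\D$, then $[\D,x]\leadsto[\D,y]$.} Assume $x\ne y$, and take a path $x=x_0,\ldots,x_\ell=y$ in $G[S]$. Put $\D_0=\D$ and $\D_j=(x_{j-1}\,x_j)\D_{j-1}$. By a), $[\D,x]=[\D_\ell,y]$. The last transposition exchanges two empty vertices, so $y$ is empty in every $\D_j$. Consecutive $\D_j$ are equal or differ by a reversible move. Applying b) backwards along the sequence gives $[\D_\ell,y]\leadsto[\D,y]$.

Now consider a legal move along $(u,v)$ from $\D_1$ to $\D_2$. If $u,v\in S$, then $[\D_1,v]=[\D_2,u]$ by a). Otherwise, one of the two occupied subsets of $S$ contains the other, and neither is all of $S$. So b) applies to some $x$. Fact c) lets us change the chosen empty vertex between moves and at both ends of the plan. Hence $\Gamma\A'\leadsto\Gamma\B'$.
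\end{proof}

With one spare place, the permutation $\gamma$ can be produced by ordinary moves.

\begin{prop}\label{absorb}
Suppose that $G$ is connected and undirected, and that $|P|<\kappa$. For every admissible $\D$ on $V'$ and every $\gamma\in\Gamma$, the configuration $\gamma\D$ is reachable from $\D$ in $G'$.
\end{prop}

\begin{proof}
Reachability in $G'$ is symmetric, so it suffices to treat generators of $\Gamma$. A step followed by its reverse does not change a slide. Using the fundamental cycles of a spanning tree of $G[S]$, we may thus assume that the walk of $\gamma$ follows a path from $r$ to $z_0$, goes around a cycle $z_0,z_1,\ldots,z_\ell,z_0$, and returns along the path.

Let $\sigma$ be the slide of that path, and put $a_j=\sigma^{-1}z_j\in S-r$ for $1\le j\le\ell$. Then $\gamma$ sends $a_j$ to $a_{j-1}$ for $j\ge2$, sends $a_1$ to $a_\ell$, and fixes all other vertices. Moreover, $(a_j,a_{j-1})\in E'$ for $j\ge2$. If $a_1$ is empty in $\D$, move any pebbles on $a_2,\ldots,a_\ell$ along these arcs, in this order. These moves stay in $S-r$, so they are legal, and they produce $\gamma\D$.

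If $a_1$ is occupied, choose an empty $g\in V'$ with $\D(P)+g$ admissible. The zones of $G'$ are connected, hence passable. A shift along a relay from $a_1$ to $g$ leads to a configuration $\D_1$ with $a_1$ empty. From there we reach $\gamma\D_1$ as above. The image of the shift under $\gamma$, performed backwards, leads to $\gamma\D$.
\end{proof}

\subsection{Lifts of polynomial length}
Let $(G,\Q)$ be two-way, and delete from $\Q$ the zones that are not binding. Put $G_0=G$ and $V_0=V$. At step $i$, choose an inclusion-minimal original zone $S_i$ among those with $|S_i\cap V_{i-1}|>k_{S_i}$. Apply Definition~\ref{elim} to the zone $S_i\cap V_{i-1}$ of $G_{i-1}$, obtaining $G_i=(V_i,E_i)$. The process stops when the remaining vertex set is admissible. That set contains $W$, so it equals $W$. With $m=n-\kappa$, we call
\[
G^*=G_m
\]
the \emph{exact reduced graph}. It has no binding zones. The minimal choices and nestedness give the following property.
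\begin{itemize}
\item[$(*)$] If $|S\cap V_i|>k_S$, then each $S_l$ with $l\le i+1$ is contained in $S$ or disjoint from it.
\end{itemize}

Define the relaxed capacities
\[
k^i_S=\max\{k_S,\,|S\cap V_i|\}.
\]
Then $V_i$ is admissible for $k^i$, and $k^m=k$.

\begin{defn}
A \textbf{preparation} of level $i$ is a plan in $G$ that starts with a pebble on each vertex of $V_i$, is legal for $k^i$, and makes each move inside one of $S_1,\ldots,S_i$. It \textbf{realizes} $(a,b)$ if the pebbles starting on $a$ and $b$ end on $u$ and $v$, respectively, with $(u,v)\in E$.
\end{defn}

View a preparation as a sequence of transpositions, with partial products $\pi_0,\ldots,\pi_L$. We can \emph{run} it on any configuration $\D$ on $V_i$, passing through the configurations $\pi_s\D$. This simply skips the moves of absent pebbles. We can also run it backwards, since each $G[S_l]$ is undirected.

\begin{lem}\label{use}
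Let $i\le j\le m$, and let $f$ be a preparation of level $i$. Running $f$ on a $k^j$-admissible configuration on $V_i$ is legal for $k^j$. Suppose that $f$ realizes $(a,b)$, ending on the arc $(u,v)$. Then any $k^j$-legal move along $(a,b)$ in $G_i$ is simulated legally in $G$ by running $f$, moving along $(u,v)$, and running $f$ backwards.
\end{lem}

\begin{proof}
Let $\D$ be the configuration. If $|S\cap V_i|\le k_S$, then
\[
|\pi_s\D(P)\cap S|\le|\pi_s(V_i)\cap S|\le k^i_S=k_S.
\]
Otherwise, by $(*)$, no move of $f$ crosses the boundary of $S$. This proves the first assertion. If the move along $(a,b)$ leads from $\D_1$ to $\D_2$, then the move along $(u,v)$ leads from $\pi_L\D_1$ to $\pi_L\D_2$. Apply the first assertion to $\D_1$ and to $\D_2$.
\end{proof}

A preparation may permute all pebbles other than the two chosen ones arbitrarily, since the backward run restores them. This freedom gives a bound that does not grow with the level.

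\begin{prop}\label{lift}
One can compute in polynomial time, for all $i$ and all $(a,b)\in E_i$, a preparation of level $i$ that realizes $(a,b)$ with at most $7n^4$ moves.
\end{prop}

\begin{proof}
For $i=0$, take the empty plan. Suppose that level $i-1$ is done, and let $(a,b)\in E_i$.

\emph{A long preparation.} Lemma~\ref{build} gives a slide $\sigma$ of at most $n^3$ steps in $G_{i-1}[S_i\cap V_{i-1}]$ with $(\sigma a,\sigma b)\in E_{i-1}$. Perform it with pebbles on all of $V_i$. This is legal for $k^i$. Indeed, zones with $|S\cap V_{i-1}|\le k_S$ cannot be overloaded, and the others keep their occupancy by $(*)$.

Simulate its moves in $G$ by Lemma~\ref{use}, and then run the preparation of level $i-1$ for $(\sigma a,\sigma b)$. By $(*)$, preparations of level $i-1$ map $S_i$ to itself. So the middle move of each simulation lies in $S_i$. We obtain a preparation of level $i$ that realizes $(a,b)$ with $L=O(n^7)$ moves.

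\emph{Shortening.} Let $U_s$ be its occupied set after $s$ moves, and let $u_s,v_s$ be the positions of the pebbles from $a,b$. The maximal zones among $S_1,\ldots,S_i$ are disjoint. The sets $U_s$ and $V_i$ agree outside these zones and have equal size within each. Apply Lemma~\ref{route}, with capacities $k^i$, to each of these zones in turn. The intermediate sets are admissible by nestedness. This gives a preparation $h_s$ of level $i$, with at most $2n^2$ moves, that ends on $U_s$. Take $h_0$ empty.

Let $a_s,b_s\in V_i$ be the starting vertices of the pebbles that $h_s$ takes to $u_s,v_s$. Thus $(a_0,b_0)=(a,b)$. Let $c_s$ consist of $h_s$, then move $s+1$ of the long preparation, then $h_{s+1}$ backwards. The preparation $c_s$ ends on $V_i$, has at most $4n^2+1$ moves, and carries the pair $(a_s,b_s)$ to $(a_{s+1},b_{s+1})$.

There are at most $n^2$ pairs. Delete loops from the sequence of pairs, and concatenate the fewer than $n^2$ plans $c_s$ that remain. The result carries $(a,b)$ to $(a_L,b_L)$. Appending $h_L$ realizes $(a,b)$ with at most $n^2(4n^2+1)+2n^2\le7n^4$ moves.

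Only the shortened preparations are kept for the next level, so the total time is polynomial.
\end{proof}

\subsection{The reduction theorem}
Put $\mu=1$ if $G$ is undirected. Otherwise, put $\mu=n^2$ if all listed zones are strongly connected, and $\mu=n^3$ if not.

\begin{thm}\label{main}
Let Assumption~\ref{asA} hold, and let $W$ be any maximal admissible set. One can compute in time $O(n^5)$ a connected undirected graph $G^*$ on $W$ with the following property. There is a polynomial-time map $\A\mapsto\A^*$ from admissible configurations to configurations on $W$, fixing those already on $W$, such that, whenever $|P|<\kappa$,
\[
\langle G,\A,\B,\C\rangle\text{ feasible}\iff\langle G^*,\A^*,\B^*\rangle\text{ feasible}.
\]
A plan with $L$ moves for the second instance can be converted, in time polynomial in $n$ and $L$, into a legal plan with $O((L+n^2)n^4\mu)$ moves for the first.
\end{thm}

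\begin{proof}
By Corollary~\ref{sym}, we may replace $G$ by its underlying undirected graph. Perform the $m<n$ eliminations. By Lemma~\ref{build}, all the graphs $G_i$ are connected and undirected, and the time is $O(n^5)$.

Obtain $\A^*$ by successive projections. At each step, use the slide along a shortest path in the chosen zone from $r$ to an empty vertex. This is the identity if $r$ is empty, so configurations on $W$ are fixed. By Propositions~\ref{step} and~\ref{absorb}, each step preserves feasibility in both directions.

The projections of $\A$ and $\B$ take $O(n^2)$ reversible moves in the graphs $G_i$. By Lemma~\ref{use} with $j=m$ and Proposition~\ref{lift}, each of these moves, and each move in $G^*$, costs $O(n^4)$ moves in the undirected graph. By Proposition~\ref{undo}, each of those costs $O(\mu)$ moves in the original digraph.
\end{proof}

\section{Algorithmic consequences}
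\subsection{A complete planner for $\C$-MAPF}
\begin{thm}\label{algo}
Let Assumption~\ref{asA} hold. Suppose that $|P|<\kappa$, or that all listed zones are strongly connected. Then $\C$-MAPF is decidable in polynomial time. For a feasible instance, a legal plan with $O(n^7\mu)$ moves can be found in polynomial time.
\end{thm}

\begin{proof}
For $|P|<\kappa$, combine Theorem~\ref{main} with \cite{kms}.

Now let $|P|=\kappa$, with strongly connected zones. Since $\A(P)$ is maximal, every vertex lies in a full zone. The maximal full zones therefore partition $V$, and no pebble can ever pass from one to another. Reject unless each such zone $F$ contains the same pebbles in $\A$ and $\B$. If it does, the instance splits into independent instances on the graphs $G[F]$.

If $F$ is not binding, all its vertices are occupied and nothing in it can move. If $F$ is binding, drop its constraint, which is redundant on $G[F]$, and solve that instance recursively. Each recursive call drops a different zone, so there are fewer than $2n$ calls. The resulting plans use disjoint vertex sets, so their lengths add up to $O(n^7\mu)$.
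\end{proof}

The same graph $G^*$ serves every fleet size below $\kappa$, and the map $\A\mapsto\A^*$ induces a bijection between reachability classes. Results on these classes for classical pebble motion \cite{wilson,kms,bk} therefore carry over. For example, one can determine exactly which of these fleet sizes a layout fully supports.

\begin{cor}
Under Assumption~\ref{asA}, for each $q<\kappa$, one can decide in polynomial time whether all $\C$-MAPF instances with $q$ pebbles are feasible.
\end{cor}

\begin{proof}
By Theorem~\ref{main}, this is the same question for MAPF on $G^*$. On a connected undirected graph, all occupied sets of size $q$ are mutually reachable. So it suffices to fix one configuration and test $q-1$ transpositions that generate all its relabelings.
\end{proof}

\subsection{Motion planning and arbitrary digraphs}
\begin{thm}\label{general}
$\C$-MP is decidable in polynomial time under Assumption~\ref{asA} with $|P|<\kappa$, and also under Assumption~\ref{asB}. Under Assumption~\ref{asB}, $\C$-MAPF is NP-complete.
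\end{thm}

\begin{proof}
By Corollary~\ref{sym}, we may assume that the $\C$-MP instance is two-way. Allow a set $T$ of targets, initially $\{t\}$. At each elimination, replace it by
\[
T'=\{a\in V':\ \sigma a\in T\text{ for some }\sigma\in\Sigma\}.
\]
This set is $\Gamma$-invariant. It is computed by a search on pairs, as in Lemma~\ref{build}.

If $\B(p)\in T$, then every projection of $\B$ has $p$ in $T'$. Conversely, if an admissible configuration on $V'$ has $p$ in $T'$, a slide takes $p$ to $T$. So Proposition~\ref{step} shows that $p$ can reach $T$ from $\A$ in $G$ if and only if it can reach $T'$ from $\A'$ in $G'$. After all eliminations, at most $n$ MP instances on the digraph $G^*$ remain. We decide them by \cite{WuGru}.

For $\C$-MAPF, NP-hardness is inherited from MAPF \cite{nebel1}. Membership follows Nebel's argument for the unconstrained problem \cite{nebel1,nebel2}. A plan has at most $n^2$ moves between different strongly connected components. Guess the configurations just before and just after each of them. Every listed zone lies in one component, so the intervening parts of the plan split into independent instances on the components. Theorem~\ref{algo} checks these in polynomial time.
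\end{proof}

\subsection{An example}
In Figure~\ref{fig} we have $\kappa=5$. Take $W=\{2,3,4,5,6\}$ and $r=1$. The identity slide gives the edges $23$, $34$, $25$ and $36$. Sliding the vacancy to $3$ puts the content of $3$ on $2$, which adds the edge $35$. Sliding it on to $4$ puts the content of $4$ on $3$, which adds $46$. This is the graph $G^*$ in the figure.

For comparison, the admissible sets strictly containing $\{2,4,5,6\}$ are $W$ and $\{1,2,4,5,6\}$. In the reduced graph of \cite{source} on either set, vertex $5$ is a leaf and only one vertex is empty. If the pebble on $5$ leaves, the only possible next move returns it. So neither graph permits the exchange.

\section{Conclusion and future works}
On a strongly connected digraph with one spare place, nested passable zones can be replaced by a change of graph. The change preserves feasibility exactly and allows plans to be lifted in polynomial time. This answers the question of \cite{source} for this class of constraints, and Section~\ref{sec:hard} shows that each assumption is needed.

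Two questions remain open. First, our length bounds are not optimized, and we have not implemented the planner. Unconstrained undirected instances need $\Theta(n^3)$ moves in the worst case \cite{kms}, and we do not know whether nested connected zones can force more. Second, some overlapping families of strongly connected zones still define a matroid. The elimination step does not apply to them, because it requires the vertices of a smallest binding zone to be interchangeable. We do not know whether $\C$-MAPF on strongly connected digraphs is polynomial for all such families.

\end{document}
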